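\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily Forward--partial inverse--forward splitting in continuous zero-sum games: a sharp threshold for convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
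\maketitle

\begin{abstract}
We determine when the iterates of the forward--partial inverse--forward method, run on $L^2$ densities, approach the Nash equilibria of a continuous zero-sum game. Nothing is assumed about the equilibria, which may be singular measures. For every continuous payoff the duality gap tends to zero along a set of iterations of density one. For actions in dimension $d$ and $\alpha$-H\"older payoffs, with $\alpha\le1$ on the cube or $\alpha\le2$ on the torus, the gap tends to zero in every game if and only if $d<2\alpha$. Its exact worst-case order is then $n^{-(2\alpha-d)/(4(d+\alpha))}$. If $d\ge2\alpha$, there is a game in which the method fails from every starting point. The same results hold for the extragradient and optimistic gradient methods.
\end{abstract}

\section{Introduction}

We study the computation of mixed Nash equilibria in two-player zero-sum games with a continuum of actions. Such games appear in generative modelling and robust learning \cite{Domi,Hsie,Wang}. If the action set $X$ is compact and the payoff $F$ is continuous, equilibria exist among probability measures \cite{Glic}. Brice\~no-Arias \cite[Section~4.3]{Bric} proposed to compute them by running on $L^2(X)$ his forward--partial inverse--forward splitting, which combines the methods of Spingarn \cite{Spin} and Tseng \cite{Tsen}. The scheme uses only integrals and positive parts, has no vanishing parameter, and is meant to converge without averaging.

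The analysis in \cite{Bric} assumes an equilibrium with square-integrable densities, together with an interiority condition. The first hypothesis already fails for $F(x,y)=x-y$ on the unit square. The second cannot hold here, since the positive cone of $L^2(X)$ has empty interior. Thus the monotone inclusion being solved may have no solution, and the iterates may be unbounded.

For finite games the situation is well understood. The extragradient method \cite{Korp} and the optimistic gradient method \cite{Popo} converge, and the gap of their last iterate is $O(n^{-1/2})$ \cite{Cai22,Gorb}. This order is sharp for bilinear problems \cite{Golo}, whereas entropic variants can be arbitrarily slow \cite{Cai24}. These upper bounds involve the distance to a solution, and give no information when every equilibrium is singular.

For general continuous games, the guarantees known to us for first-order methods concern time averages \cite{Domi,Hsie}, regularized games \cite{Lasc}, or a neighborhood of a unique, sparse, nondegenerate equilibrium \cite{Wang}. The closest work is that of Chizat \cite{Chiz}, who found sharp dimension-dependent rates for convex \emph{minimization} over measures. He compares the iterates with mollified solutions, following \cite{Jaco}, and we borrow this device. In a game, however, its direct use controls only the averaged strategy.

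We settle the behavior of the iterates themselves. Let $X$ be the $d$-dimensional cube and $0<\alpha\le1$, or the $d$-dimensional torus and $0<\alpha\le2$. Let $f_n$ be the $n$th pair of strategies produced by any of the three methods above. We prove the following.
\begin{enumerate}
\item For every continuous $F$, $N^{-1}\sum_{n=1}^N\gap(f_n)\to0$. For $\alpha$-H\"older payoffs the worst-case order of this mean is $N^{-\alpha/(2(d+\alpha))}$.
\item If $d<2\alpha$, then $\gap(f_n)\to0$ for every $\alpha$-H\"older payoff. The worst-case order of $\sup_{n\ge N}\gap(f_n)$ is $N^{-(2\alpha-d)/(4(d+\alpha))}$.
\item If $d\ge2\alpha$, there is an $\alpha$-H\"older payoff for which $\limsup\gap(f_n)>0$ from every starting point.
\end{enumerate}
The threshold comes from two length scales. By iteration $n$ mass can concentrate at scale $n^{-1/(d+\alpha)}$, which determines the norm of the iterate. Oscillations that are not yet damped live at scale $n^{-1/(2(d+\alpha))}$, which determines its speed. The gap can be as large as the product of norm and speed.

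Section~2 fixes notation and builds an auxiliary finite-dimensional system. The upper bounds are proved in Section~3 and the lower bounds in Section~4. Section~5 applies both to the extragradient and optimistic gradient methods.

\section{Notation and Preliminaries}

Let $d\ge1$. Either $X=[0,1]^d$ and $\bar\alpha=1$, or $X=\RR^d/\mathbb Z^d$ and $\bar\alpha=2$. We write $\mathsf S$ for the set of probability densities in $L^2(X)$, and set
\[
\HH=L^2(X)\oplus L^2(X),\qquad S=\mathsf S\times\mathsf S,\qquad \one=(1,1).
\]
Scalar products and norms in $L^2(X)$ and $\HH$ are denoted by $\scal\cdot\cdot$ and $\|\cdot\|$. The positive cone of $\HH$ is $\HH_+$, and $V$ is the subspace of pairs of functions with zero mean. We let $P$ be the projection onto $V$ and $Q=\Id-P$. The projection onto a closed convex set $U$ is $P_U$ and its normal cone is $N_U$. In $\RR^L$, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ is the $\ell^1$ norm.

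For $\alpha>0$ and $j=\lceil\alpha\rceil-1$, $\|F\|_\alpha$ is the sum of the uniform norms of the derivatives of $F$ of order at most $j$ and of the $(\alpha-j)$-H\"older seminorms of those of order $j$. Thus $\alpha=1$ means that $F$ is Lipschitz, and $\alpha=2$ that $\nabla F$ is.

We use two standard facts \cite{Baus}. A continuous monotone operator on $\HH$ is maximally monotone, and so is its sum with $N_S$. If $\mathcal A$ is maximally monotone and $t>0$, then $\Id+t\mathcal A$ is onto (Minty's theorem).

The next result provides a skew-symmetric system, confined to the positive orthant, which starts at rest and emits a signal only after a long delay.

\begin{proposition}\label{p:clock}
Let $T\ge500$. There exist $L\le100\,T^{1/4}$, a skew matrix $\Lambda\in\RR^{L\times L}$ with $\|\Lambda\|\le1$, vectors $b,b^*\in\RR_+^L$ of norm $1/2$, a number $\Theta\in[0,1]$, and a solution on $[0,+\infty[$, smooth except at one instant, of
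\begin{equation}\label{e:clock}
\dot D=1-M-b\cdot Y-Z,\qquad \dot M=D,\qquad \dot Y=\Lambda Y+Db,
\end{equation}
such that $D,M,Y$ are $2$-Lipschitz, vanish at $0$, and the following hold.
\begin{enumerate}
\item $0\le D\le1$, $0\le M\le2$, $Y\ge0$, $|Y|_1=|b|_1M\le4$, and $D=0$ on $[9,+\infty[$.
\item $-2\le Z\le0$, $ZD=0$, and the variation of $Z$ on $[0,T]$ is at most $2+T$.
\item $b^*\cdot Y-\Theta$ is at most $0$ on $[0,T-480]$, at least $1/64$ on $[T-1,T]$, and at most $1$ everywhere.
\item $\max_i(\Lambda Y)_i\ge10^{-6}$ on $[9,+\infty[$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set $\mu=\lceil T^{1/4}\rceil$ and $n=6\mu$. Give the real trigonometric polynomials of degree at most $n$ the mean-square norm. Sampling at $2n+1$ equispaced points is $\sqrt{2n+1}$ times an isometry onto $\RR^{2n+1}$. It turns translation by $\theta$ into $\exp(\theta\Lambda_0)$, where $\Lambda_0$ is skew and $\|\Lambda_0\|=n$.

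The Fej\'er kernel $u(\theta)=\sum_{|j|\le n}(1-\frac{|j|}{n+1})e^{ij\theta}$ has mean $1$ and mean square at least $2(n+1)/3$. It satisfies $0\le u(\theta)\le\pi^2/((n+1)\theta^2)$ for $|\theta|\le\pi$. Let $b_0$ be its vector of samples, normalized so that $|b_0|=1$. Then $\exp(\theta\Lambda_0)b_0$ is nonnegative, with $\ell^1$ norm independent of $\theta$ and at most $\sqrt3$. For $\theta\in[16/n,\pi]$, one of any two points differing by $\theta$ is at distance at least $\theta/2$ from $2\pi\mathbb Z$. Hence
\begin{equation}\label{e:fejer}
b_0\cdot\exp(\theta\Lambda_0)b_0\le\frac{8\pi^2}{(n+1)\theta^2}\cdot\frac3{2(n+1)}\le\frac12 .
\end{equation}
Set $L=4(2n+1)\le100\,T^{1/4}$ and
\[
\Lambda=\bigoplus_{j=0}^3\frac{\Lambda_0}{30n\mu^j},\qquad b=\tfrac14(b_0,b_0,b_0,b_0),\qquad b^*=\exp(T\Lambda)b,\qquad \phi(s)=b\cdot\exp(s\Lambda)b .
\]
If $480\mu^j\le s\le480\mu^{j+1}$, then \eqref{e:fejer} applies to block $j$. Moreover $\phi(s)=\frac14-\frac12|\exp(s\Lambda)b-b|^2$ and $\|\Lambda\|=1/30$. Therefore
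\begin{equation}\label{e:phi}
\phi\le\tfrac{14}{64}\ \text{ on }[480,T],\qquad \phi\ge\tfrac{15}{64}\ \text{ on }[-10,10].
\end{equation}

Solve \eqref{e:clock} from the origin with $Z=0$, for as long as $D>0$. Then
\begin{equation}\label{e:Y}
Y(s)=\int_0^sD(s')\exp((s-s')\Lambda)b\,ds',
\end{equation}
so $Y\ge0$, $|Y|\le M/2$, and $|Y|_1=|b|_1M$. Differentiation gives $D^2+M^2+|Y|^2=2M$, whence $D\le1$ and $M\le2$. While $M\le3/2$ we have $\dot M=D\ge\sqrt{M/8}$, so $M$ reaches $3/2$ before time $7$. From then on $\dot D\le-1/2$, so $D$ vanishes at some $s_0\le9$. For $s>s_0$ set
\[
D=0,\qquad M=M_\infty:=M(s_0)\ge3/2,\qquad Z=1-M-b\cdot Y,
\]
and keep \eqref{e:Y}. The Lipschitz bounds, (i), and (ii) follow.

(iii): Take $\Theta=14M_\infty/64$ and apply \eqref{e:phi} to $b^*\cdot Y(s)=\int_0^sD(s')\phi(T-s+s')\,ds'$.

(iv): Let $s\ge9$. By \eqref{e:phi},
\[
Y(s)\cdot Y(s+s')=\iint D(s_1)D(s_2)\phi(s'+s_1-s_2)\,ds_1ds_2
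\]
drops by at least $1/64$ between $s'=0$ and $s'=489$. Its derivative in $s'$ is $-\Lambda Y(s)\cdot Y(s+s')$. The mean value theorem and (i) give $\max_i(\Lambda Y(s))_i\ge(4\cdot64\cdot489)^{-1}$.
\end{proof}

\section{Splitting in Continuous Zero-Sum Games}

\begin{problem}\label{prob}
Let $F\colon X\times X\to[-1,1]$ be continuous. Find a pair $\mu=(\mu_1,\mu_2)$ of probability measures on $X$ such that
\[
\gap(\mu):=\max_{y\in X}\int F(x,y)\,d\mu_1(x)-\min_{x\in X}\int F(x,y)\,d\mu_2(y)=0 .
\]
\end{problem}

The solutions are the Nash equilibria, and at least one exists \cite{Glic}. The gap is nonnegative and weak$^*$ continuous. Hence it tends to zero along a sequence if and only if all weak$^*$ cluster points are equilibria. We identify densities with measures and define
\[
B\colon\HH\to\HH\colon(w_1,w_2)\mapsto\Big(\int F(\cdot,y)w_2(y)\,dy,\ -\int F(x,\cdot)w_1(x)\,dx\Big).
\]
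This operator is skew and $\|B\|\le1$.

\subsection{Approximate solutions}

For $x\in X$ and $h\in\,]0,1]$, let $\varphi_{x,h}$ be the uniform density on $(1-h)x+[0,h]^d$ if $X$ is the cube, and on $x+[-h/2,h/2]^d$ if $X$ is the torus. Set
\begin{align*}
\varpi(h)&=\sup_{x,y\in X}\max\big\{|F(x,y)-\scal{F(\cdot,y)}{\varphi_{x,h}}|,\ |F(x,y)-\scal{F(x,\cdot)}{\varphi_{y,h}}|\big\},\\
\Phi(t)&=\inf_{0<h\le1}\big(h^{-d}+t\varpi(h)\big)\qquad(t\ge1).
\end{align*}

\begin{proposition}\label{p:approx}
In the setting of Problem~\ref{prob}, the following hold.
\begin{enumerate}
\item $\Phi$ is nondecreasing, $1\le\Phi(t)\le3t$, and $\Phi(t)/t\to0$ as $t\to+\infty$.
\item If $\alpha\le\bar\alpha$ and $\|F\|_\alpha<+\infty$, then $\Phi(t)\le Ct^{d/(d+\alpha)}$, where $C$ depends only on $d$, $\alpha$, and a bound for $\|F\|_\alpha$.
\item For every $t\ge1$ there exist $u\in S$ and $\zeta\in V^\bot$ such that $\|u\|^2+t\gap(u)\le4\Phi(t)$, $\|\zeta\|\le3$, and
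\begin{equation}\label{e:approx}
(\forall q\in\HH_+)\qquad\scal{Bu}{\one+Pq}\ge\scal\zeta{\one-Qq}-\gap(u).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i): We have $\varpi\le2$, and $\varpi(h)\to0$ as $h\to0$ by uniform continuity.

(ii): We have $\varpi(h)\le C\|F\|_\alpha h^\alpha$; on the torus the linear Taylor term averages to zero. Take $h=t^{-1/(d+\alpha)}$.

(iii): Choose $h$ with $h^{-d}+t\varpi(h)\le2\Phi(t)$. Let $\mu$ be an equilibrium and set $u_i=\int\varphi_{x,h}\,d\mu_i(x)$. Then $\|u\|^2\le2h^{-d}$ and $\gap(u)\le2\varpi(h)$. Let $c\in V^\bot$ be the pair of minima of the two components of $Bu$, and set $\zeta=Q(Bu-c)$. The components of $Bu-c$ take values in $[0,2]$, and
\[
\scal{Bu}{\one+Pq}=\scal{Bu-c}q+\scal\zeta{\one-Qq}+\scal c\one .
\]
The first term is nonnegative and the last equals $-\gap(u)$.
\end{proof}

\subsection{Algorithm and convergence}

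Let $\gamma,\underline\lambda\in\,]0,1[$, let $(\lambda_n)_{n\in\NN}$ lie in $[\underline\lambda,1]$, and let $z_0\in\HH$. After translation of its variable by $\one$, the algorithm of \cite[Section~4.3]{Bric} reads
\begin{equation}\label{e:fpif}
\left\lfloor\begin{array}{l}
q_n=\big(z_n-\gamma PB(\one+Pz_n)\big)_+\\[1mm]
z_{n+1}=z_n+\lambda_n\big(P(q_n-z_n)-\gamma PBP(q_n-z_n)+\one-Qq_n\big).
\end{array}\right.
\end{equation}
Our analysis uses only three properties of this iteration.

\begin{definition}\label{d:adm}
Let $\kappa\ge1$, let $(z_n,q_n)_{n\in\NN}$ lie in $\HH\times\HH_+$, and set
\[
\bar q_n=\one+Pq_n,\qquad\rho_n=\|z_{n+1}-z_n\|+\|P(z_n-q_n)\|.
\]
The sequence is \emph{$\kappa$-admissible} for $F$ if there exist $\tau_n\in[1/\kappa,\kappa]$, $\vartheta\in[0,\kappa]$, $\beta_0=0$, and $\beta_{n+1}\in[0,\rho_n^2]$ such that, for every $n\in\NN$ and $w\in S$,
\begin{gather}
\|z_{n+1}-w\|^2+\beta_{n+1}+\rho_n^2/\kappa\le\|z_n-w\|^2+\beta_n-2\tau_n\scal{Bw}{\bar q_n},\label{e:A1}\\
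\tau_n(\bar q_n-q_n)=\vartheta Q(z_{n+1}-z_n),\label{e:A2}\\
n\rho_n^2\le\kappa\big(\|z_0\|^2+\Phi(\sqrt n)\big)\quad\text{if }n\ge1.\label{e:A3}
\end{gather}
Its \emph{strategies} $f_n=(f_{1,n},f_{2,n})\in S$ are $f_{i,n}=q_{i,n}/\int q_{i,n}$, with $f_{i,n}=1$ if $q_{i,n}=0$.
\end{definition}

By \eqref{e:A2},
\begin{equation}\label{e:norm}
\|f_{i,n}-q_{i,n}\|_{L^1}=\|\bar q_{i,n}-q_{i,n}\|_{L^1}=\Big|1-\int q_{i,n}\Big|\le\kappa^2\rho_n .
\end{equation}

\begin{proposition}\label{p:fpif}
The sequence \eqref{e:fpif} is $\kappa$-admissible for $F$, with $\kappa$ depending only on $\gamma$ and $\underline\lambda$.
\end{proposition}

\begin{proof}
For $z\in\HH$ set $q=(z-\gamma PB(\one+Pz))_+$, $\bar q=\one+Pq$, and
\[
\delta=\one+Pz-q,\qquad\Delta z=P\delta-\gamma PBP\delta-Q\delta .
\]
Then $z_{n+1}=z_n-\lambda_n\Delta z_n$. Since $PBP$ is skew, $\|\delta\|^2\le\|\Delta z\|^2\le(1+\gamma^2)\|\delta\|^2$. In particular $\rho_n\le2\|\Delta z_n\|\le3\|\delta_n\|$.

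Put $\nu=z-\gamma PB(\one+Pz)-q\in N_{\HH_+}q$ and $s=\bar q+Q\nu$. We have
\[
z-s=P\delta-Q\delta,\qquad\Delta z=P\nu+\gamma PB\bar q+Q(q-\one).
\]
Hence $\scal{\Delta z}{z-s}=\|\delta\|^2$ and, for $w\in S$, $\scal{\Delta z}{s-w}=\scal\nu{q-w}+\gamma\scal{Bw}{\bar q}$. Thus
\begin{equation}\label{e:f1}
\scal{\Delta z}{z-w}\ge\|\delta\|^2+\gamma\scal{Bw}{\bar q}.
\end{equation}
For a second point $z'$, the same formulas give $\scal{\Delta z-\Delta z'}{s-s'}=\scal{\nu-\nu'}{q-q'}\ge0$, and so
\begin{equation}\label{e:f2}
\scal{\Delta z-\Delta z'}{z-z'}\ge\|\delta-\delta'\|^2\ge(1+\gamma^2)^{-1}\|\Delta z-\Delta z'\|^2 .
\end{equation}
From \eqref{e:f1},
\[
\|z_{n+1}-w\|^2\le\|z_n-w\|^2-\lambda_n(1-\gamma^2)\|\delta_n\|^2-2\gamma\lambda_n\scal{Bw}{\bar q_n}.
\]
This gives \eqref{e:A1} with $\tau_n=\gamma\lambda_n$ and $\beta_n=0$. Identity \eqref{e:A2} holds with $\vartheta=\gamma$.

To prove \eqref{e:A3}, fix $n\ge1$, set $t=\sqrt n$, and take $u,\zeta$ from Proposition~\ref{p:approx}(iii). By \eqref{e:f2} and Minty's theorem there is $w_0$ with $w_0+t\Delta w_0=0$. Apply \eqref{e:f1} with $z=w_0$ and $w=u$, then \eqref{e:approx}, in which $\one-Qq=-Q\Delta w_0$. We get $\scal{w_0}{w_0-u+\gamma\zeta}\le\gamma t\gap(u)$, whence $\|w_0\|^2\le C\Phi(t)$.

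Let $w_{k+1}=w_k-\lambda_k\Delta w_k$. By \eqref{e:f2},
\[
\|z_{k+1}-w_{k+1}\|^2\le\|z_k-w_k\|^2-\underline\lambda\,\frac{1-\gamma^2}{1+\gamma^2}\,\|\Delta z_k-\Delta w_k\|^2 .
\]
Moreover, \eqref{e:f2} with $z'=z-\lambda_k\Delta z$ gives $2\scal{\Delta z-\Delta z'}{\Delta z}\ge\|\Delta z-\Delta z'\|^2$, that is, $\|\Delta z'\|\le\|\Delta z\|$. Choosing $k<n$ to minimize $\|\Delta z_k-\Delta w_k\|$, we conclude that
\[
\|\Delta z_n\|\le\|\Delta w_0\|+\|\Delta z_k-\Delta w_k\|\le\big(\|w_0\|+C\|z_0-w_0\|\big)/\sqrt n .\qedhere
\]
\end{proof}

\begin{theorem}\label{t:upper}
Let $(f_n)_{n\in\NN}$ be the strategies of a $\kappa$-admissible sequence for $F$. There is $C$, depending only on $\kappa$ and $\|z_0\|$, such that for every $N\ge2$
\begin{equation}\label{e:upper}
\frac1N\sum_{n=1}^N\gap(f_n)\le C\,\frac{\Phi(\sqrt N)}{\sqrt N},\qquad
\gap(f_N)\le C\sqrt{\frac{\Phi(N)\Phi(\sqrt N)}N}.
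\end{equation}
In particular, the mean of the gaps tends to zero for every continuous $F$. If $\alpha\le\bar\alpha$ and $\|F\|_\alpha<+\infty$, the two bounds are respectively
\[
O\big(N^{-\frac\alpha{2(d+\alpha)}}\big)\qquad\text{and}\qquad O\big(N^{-\frac{2\alpha-d}{4(d+\alpha)}}\big).
\]
\end{theorem}

\begin{proof}
Set $E_n=\|z_n\|^2+\beta_n$ and fix $n\ge1$. Take $u,\zeta$ from Proposition~\ref{p:approx}(iii) with $t=n$. Summing \eqref{e:A1} with $w=u$, and using \eqref{e:approx} and \eqref{e:A2}, gives
\[
\|z_n-u\|^2+\beta_n\le\|z_0-u\|^2-2\vartheta\scal\zeta{z_n-z_0}+2\kappa n\gap(u).
\]
Hence $E_n\le C\Phi(n)$.

Let $x$ and $y$ attain the minimum and the maximum in $\gap(f_n)$, and set $w=(\varphi_{x,h},\varphi_{y,h})$. By \eqref{e:norm}, $\scal{Bw}{\bar q_n}\ge\gap(f_n)-2\varpi(h)-C\rho_n$. Since $\|w\|^2=2h^{-d}$, expanding the squares in \eqref{e:A1} yields
\[
2\tau_n\gap(f_n)\le E_n-E_{n+1}+C\big(h^{-d/2}\rho_n+\varpi(h)\big).
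\]
Use $h^{-d/2}\rho_n\le h^{-d}/\sqrt n+\sqrt n\,\rho_n^2$ and \eqref{e:A3}, and take the infimum over $h$:
\begin{equation}\label{e:key}
2\tau_n\gap(f_n)\le E_n-E_{n+1}+C\,\Phi(\sqrt n)/\sqrt n .
\end{equation}
Summation gives the first bound in \eqref{e:upper}. For the second, insert $E_N-E_{N+1}\le2\|z_N\|\rho_N+\rho_{N-1}^2$ in \eqref{e:key}, and use \eqref{e:A3} and $\|z_N\|^2\le C\Phi(N)$. The remaining claims follow from Proposition~\ref{p:approx}(i)--(ii).
\end{proof}

\begin{remark}
The first bound implies that $\gap(f_n)\to0$ along a set of indices of density one. The proof of Proposition~\ref{p:fpif} works whenever $\gamma\|B\|<1$, with $\kappa$ depending also on this product. So Theorem~\ref{t:upper} covers the whole range of step sizes in \cite{Bric}.
\end{remark}

\section{Sharpness}

The second bound of Theorem~\ref{t:upper} gives convergence on a H\"older class only if $d<2\alpha$. We now show that neither this condition nor the two exponents can be improved.

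\begin{theorem}\label{t:lower}
The following hold, with antisymmetric payoffs $F$ satisfying $\|F\|_\alpha\le1$.
\begin{enumerate}
\item If $0<\alpha<d/2$, there is $F$ such that $\limsup\gap(f_n)>0$ for every $\kappa$ and every $\kappa$-admissible sequence.
\item If $\alpha=d/2$ and $\kappa\ge1$, there is $F$ such that $\limsup\gap(f_n)>0$ for every $\kappa$-admissible sequence.
\item Let $d/2<\alpha\le2$, $\kappa\ge1$, and $z_0\in\HH$. There is $c>0$ such that, for every large $N$, there is $F$ for which every $\kappa$-admissible sequence starting at $z_0$ satisfies
\[
\sup_{n\ge N}\gap(f_n)\ge cN^{-\frac{2\alpha-d}{4(d+\alpha)}}.
\]
\item For $0<\alpha\le2$, the statement of {\rm(iii)} holds with the conclusion
\[
\frac1N\sum_{n=1}^N\gap(f_n)\ge cN^{-\frac\alpha{2(d+\alpha)}}.
\]
\end{enumerate}
\end{theorem}

In all four cases $\alpha\le2d$. In this section, positive constants $c$ and $C$ depend only on $d$, $\alpha$, and $\kappa$.

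\subsection{Comparison with a curve}

Let $K$ be an integral operator on $L^2(X)$ with a continuous antisymmetric kernel, bounded by a constant $C_0=C_0(d,\alpha)\ge1$ to be fixed below. Let $F$ be $-1/C_0$ times this kernel. Then
\begin{equation}\label{e:sym}
B(w,w)=-(Kw,Kw)/C_0,\qquad\gap(\mu)=(\max K\mu_1+\max K\mu_2)/C_0 .
\end{equation}
Given a $\kappa$-admissible sequence, we average the two players and interpolate in time, in the manner of \cite{Noch}. Set
\[
t_n=\sum_{k<n}\tau_k/C_0,\qquad\hat z_n=\tfrac12(z_{1,n}+z_{2,n}),\qquad\hat\beta_n=\tfrac12\beta_n+\tfrac14\|z_{1,n}-z_{2,n}\|^2 .
\]
For $t=(1-\theta)t_n+\theta t_{n+1}$ with $0\le\theta<1$, let $q(t)$ and $\bar q(t)$ be the averages of the two components of $q_n$ and $\bar q_n$. Let $\rho(t)=\rho_n$ and
\[
z(t)=(1-\theta)\hat z_n+\theta\hat z_{n+1},\qquad
\beta(t)=(1-\theta)\hat\beta_n+\theta\hat\beta_{n+1}+\theta(1-\theta)\|\hat z_{n+1}-\hat z_n\|^2 .
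\]
For fixed $w$, the function $\|z(t)-w\|^2+\beta(t)$ is affine on $[t_n,t_{n+1}]$. So \eqref{e:A1} at $(w,w)$ and \eqref{e:A2} give, for $t\notin\{t_n\}_{n\in\NN}$ and all $w\in\mathsf S$,
\begin{equation}\label{e:evi}
2\scal{\dot z}{z-w}+\dot\beta+\sigma\rho^2\le2\scal{Kw}{\bar q},\qquad\bar q-q=\vartheta'\int_X\dot z,
\end{equation}
where $\sigma=C_0/(2\kappa^2)$ and $\vartheta'=\vartheta/C_0$. The zero-mean part of $z-\bar q$ has norm at most $\rho$. Hence, for $w\in\mathsf S$,
\begin{equation}\label{e:close}
\|\bar q-w\|\le\|z-w\|+\rho,\qquad\Big|\int_Xz-1\Big|\le\|z-w\|.
\end{equation}

\begin{proposition}\label{p:comp}
Let $w\colon[0,t^*]\to\mathsf S$ be Lipschitz and piecewise $C^1$. Let $\xi,\eta\colon[0,t^*]\to L^2(X)$ be piecewise continuous. Suppose that, at almost every time, $Kw-\dot w-\xi-\eta$ is constant on $X$ and $\scal\xi w=0$. Set $\bar\xi(t)=\int_X\xi(t)$ and
\begin{align*}
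\mathcal V&=\sup|\bar\xi|+\operatorname{Var}\bar\xi+\int_0^{t^*}\|\eta\|\,dt,\\
\Xi&=1+\|z_0\|^2+\|w(0)\|^2+\mathcal V^2+\int_0^{t^*}\big(\|\dot w\|^2+\|\eta\|^2+\scal\xi q_+\big)\,dt,
\end{align*}
where $\operatorname{Var}$ is the total variation. Then the following hold.
\begin{enumerate}
\item $\sup\|z-w\|^2+\int_0^{t^*}\rho^2\,dt\le C\Xi$.
\item If $v\in L^\infty(X)$ and $w(t)+v\in\mathsf S$ on an interval $I$, then $\int_I\scal v{K\bar q}\,dt\le C(1+\|v\|_\infty)\Xi$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set $\mathcal E=\|z-w\|^2+\beta$, so that $\mathcal E(0)\le2\Xi$. Testing \eqref{e:evi} with $w(t)+v$ and using the skewness of $K$, we obtain
\[
\dot{\mathcal E}+\sigma\rho^2+2\scal v{K\bar q-\dot z}\le2\scal{\xi+\eta}{\bar q-w}+2\scal{\dot w}{\bar q-z}.
\]
Since $\dot w$ has zero mean, the last term is at most $2\|\dot w\|\rho$. By \eqref{e:evi}, \eqref{e:close}, and Young's inequality,
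\[
\dot{\mathcal E}+\frac\sigma2\rho^2+2\scal v{K\bar q-\dot z}\le2\scal\xi q_++2\vartheta'\bar\xi\,\frac d{dt}\Big(\int_Xz-1\Big)+2\|\eta\|\sqrt{\mathcal E}+C\big(\|\dot w\|^2+\|\eta\|^2\big).
\]
Integrate the second term on the right by parts. The integral of the right-hand side over any subinterval is then at most $C\Xi+C\mathcal V\max\sqrt{\mathcal E}$. Taking $v=0$ gives $\max\mathcal E\le C\Xi$ and (i). For (ii), integrate over $I$ and use $|\scal vz|\le\|v\|_\infty(1+\sqrt{\mathcal E})$.
\end{proof}

\subsection{Construction of the game}

Fix $\psi\in C_c^\infty(\RR^d)$ with $0\le\psi\le1$, $\psi=1$ near $0$, and $\int\psi^2=1$. Set $\iota=\int\psi\ge1$ and $m=1/(32\iota)$. A \emph{cell} of size $h$ centered at $o$ is the function $\psi((\cdot-o)/h)$. Its squared norm is $h^d$ and its integral is $\iota h^d$. We write $u\wedge v$ for the skew operator $f\mapsto\scal vf u-\scal uf v$.

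Fix pairwise disjoint open balls $U_0,\dots,U_4,\Omega_1,\Omega_2,\dots$ in $]0,1[^d$. Let $o_1,o_2$ be the centers of $U_1,U_2$, and let $p_0$ be the uniform density on $U_0$. Fix smooth $[0,1]$-valued functions $\chi,g,g'$, compactly supported in $U_2,U_3,U_4$ respectively, with $\chi=1$ near $o_2$ and $\int g=\int g'>0$. Primes never denote derivatives.

The game depends on a number $\epsilon\in\,]0,1]$ and has either one stage or infinitely many. Suppose that the stages $j<k$ have been built. We describe stage $k$, omitting the index $k$ where possible.

Choose balls $W_i\subset U_i$ centered at $o_i$, $i=1,2$, such that the cells $\psi_M$ of all earlier stages equal $1$ on $W_1$, while $\chi$ and the cells $\psi_M'$ of all earlier stages equal $1$ on $W_2$. Let $\frac12W_i$ be the concentric ball of half the radius, and let $p_i$ be the uniform density on $W_i\setminus\frac12W_i$. Set $\Pi=\|p_0\|+\|p_1\|+\|p_2\|$. Only now choose $h=h_k>0$, and set
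\begin{equation}\label{e:param}
\begin{gathered}
a=h^\alpha/\epsilon,\qquad h'=ha^{2/d},\qquad R=h^{-d/2},\qquad\varsigma=\epsilon h^{d/2-\alpha},\\
\omega=h^{d+\alpha},\qquad\omega'=(h')^{d+\alpha},\qquad t^*=4/\omega',\qquad T=\omega t^* .
\end{gathered}
\end{equation}
We require
\begin{equation}\label{e:req}
a\le1/20,\qquad\varsigma\le1,\qquad\text{and, if }k>1,\quad h\le h_{k-1}/2,\quad h^\alpha t^*_{k-1}\le1 .
\end{equation}
Then $T\ge4a^{-2}\ge1600$ and $\omega T=4\varsigma^{2(d+\alpha)/d}\le4\varsigma^2$. In particular $T\le4h^{-3d}$.

Apply Proposition~\ref{p:clock} with this $T$, so that $L\le150h^{-3d/4}$. If $h$ is small enough, which we also require, we can place the following cells with pairwise disjoint supports:
\begin{itemize}
\item $\psi_D,\psi_1,\dots,\psi_L$ of size $h$ and $\psi_D'$ of size $h'$, supported in $\Omega_k$;
\item $\psi_M$ of size $h$, centered at $o_1$ and supported in $\frac12W_1$;
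\item $\psi_M'$ of size $h'$, centered at $o_2$ and supported in $\frac12W_2$.
\end{itemize}
Define $m'$ by $2\iota m'=\frac18-am\Theta$, so that $m'\le\frac1{16}\le2\iota m'\le\frac18$. Set
\begin{align*}
K_k^\circ&=h^\alpha\Big(\psi_D\wedge\Big(m-\psi_M-\sum_ib_i\psi_i\Big)+\sum_{i<j}\Lambda_{ij}\,\psi_i\wedge\psi_j\Big),\\
K_k&=K_k^\circ+(h')^\alpha\,\psi_D'\wedge(m'-\psi_M'),\qquad\ell_k=a\sum_ib_i^*\psi_i .
\end{align*}
Once all stages are built, let
\begin{equation}\label{e:K}
\ell=\chi-\tfrac18+\sum_k\ell_k,\qquad K=\sum_kK_k+\epsilon\,g\wedge\ell-\epsilon\,g'\wedge(1+\ell).
\end{equation}

The operator $K_k^\circ$ runs the system \eqref{e:clock} at speed $\omega$, while the second part of $K_k$ slowly concentrates mass on the much smaller cell $\psi_M'$. When the delayed signal arrives, the actions in $\{g>0\}$ become profitable. The concentrated mass cannot move fast enough to cancel the signal unless these actions are played with substantial probability. The next proposition makes this precise.

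\begin{proposition}\label{p:game}
The following hold.
\begin{enumerate}
\item The kernels of $K$ and $K_1^\circ$ have $\|\cdot\|_\alpha$-norm at most a constant $C_0\ge1$ depending only on $d$ and $\alpha$.
\item For the payoff $F$ associated with $K$ and $C_0$, and every pair $\mu$ of probability measures,
\[
\gap(\mu)\ge\frac\epsilon{16C_0}\int g\,d(\mu_1+\mu_2).
\]
\item There is $c_1=c_1(d,\alpha,\kappa)\in\,]0,1]$ with the following property. If a $\kappa$-admissible sequence for $F$ and a stage $k$ satisfy
\begin{equation}\label{e:small}
\varsigma^2+h^d\big(\|z_0\|^2+\Pi^2\big)\le c_1,
\end{equation}
then $\scal g{q_{1,n}+q_{2,n}}\ge2c_1$ for some $n\ge t^*/(2\kappa)-1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): The cells of a stage have disjoint supports, $|\Lambda_{ij}|,|b_i|,|b_i^*|\le1$, and $\epsilon a=h^\alpha$. So the derivatives of order $j\le\lceil\alpha\rceil$ of the kernels of $K_k^\circ$ and $\epsilon(g-g')\wedge\ell_k$ are $O(h^{\alpha-j})$, and those of $K_k-K_k^\circ$ are $O((h')^{\alpha-j})$. These kernels therefore have uniformly bounded $\|\cdot\|_\alpha$-norms, and their sum over $k$ converges in $C^{\lceil\alpha\rceil-1}$. They are supported in $(\Omega_k\times X)\cup(X\times\Omega_k)$, so a difference quotient involves at most four stages. The rest of the kernel of $K$ is $\epsilon$ times a fixed smooth function.

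(ii): Let $\bar\mu$ be the measure with mass $15/16$ at $o_1$ and $1/16$ at $o_2$. Then $\int\ell\,d\bar\mu=-1/16$ and
\[
K_k\bar\mu=h^\alpha(m-\tfrac{15}{16})\psi_D+(h')^\alpha(m'-\tfrac1{16})\psi_D'\le0 .
\]
Hence $K\bar\mu\le-\epsilon g/16$. Since $\max K\mu_i\ge\int K\mu_i\,d\bar\mu=-\int K\bar\mu\,d\mu_i$, the claim follows from \eqref{e:sym}.

(iii): \emph{Step 1: the comparison curve.} Let $(D',M',Z')(s)$ equal $(\sin s,1-\cos s,0)$ for $s\le\pi$ and $(0,2,-1)$ for $s>\pi$. Thus $\dot D'=1-M'-Z'$ and $\dot M'=D'$. Below, $D,M,Y,Z$ are evaluated at $\omega t$ and $D',M',Z'$ at $\omega't$. For $t\in[0,t^*]$ set
\begin{equation}\label{e:w}
\begin{aligned}
w&=mh^{-d}\Big(D\psi_D+M\psi_M+\sum_iY_i\psi_i\Big)+m'(h')^{-d}\big(D'\psi_D'+M'\psi_M'\big)+p,\\
p&=rp_0+mp_1+\iota m'(2-M')p_2,
\end{aligned}
\end{equation}
where $r=1-m-\iota m(D+M+|Y|_1)-\iota m'(2+D')$. Then $\int w=1$ and $r\ge1-8\iota m-3\iota m'\ge1/2$, so $w\in\mathsf S$.

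We have $\scal\chi w=2\iota m'$, and hence $\scal\ell w=am(b^*\cdot Y-\Theta)$. Set
\[
I=[t^*-1/\omega,t^*],\qquad I'=[t^*-480/\omega,t^*]\subset[t^*/2,t^*].
\]
Proposition~\ref{p:clock}(iii) gives
\begin{equation}\label{e:signal}
|\scal\ell w|\le a,\qquad\scal\ell w\le0\ \text{ outside }I',\qquad\scal\ell w\ge am/64\ \text{ on }I .
\end{equation}
The scalar products of $w$ with $\psi_D,\psi_M,\psi_i,\psi_D',\psi_M'$ are $mD,mM,mY_i,m'D',m'M'$. By \eqref{e:clock}, up to a function constant on $X$,
\[
K_kw=\dot w-\dot p+mh^\alpha Z\psi_D+m'(h')^\alpha Z'\psi_D' .
\]
For an earlier stage $j<k$, whose cells we mark by $(j)$, the choice of $W_1$ and $W_2$ gives
\begin{equation}\label{e:old}
K_jw=-h_j^\alpha\,\iota mM\,\psi_D^{(j)}+(h_j')^\alpha(m_j'-2\iota m')\,\psi_D'^{(j)}\le0 .
\end{equation}
Since $w$ vanishes on $U_3$, $U_4$, and $\Omega_j$ for $j\ne k$, Proposition~\ref{p:comp} applies with
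\begin{align*}
\xi&=\epsilon\scal\ell w g-\epsilon\big(1+\scal\ell w\big)g'+mh^\alpha Z\psi_D+m'(h')^\alpha Z'\psi_D'+\sum_{j<k}K_jw,\\
\eta&=-\dot p+\sum_{j>k}K_jw .
\end{align*}

\emph{Step 2: an upper bound for $\Xi$.} We have $\|w(0)\|\le\Pi$. By Proposition~\ref{p:clock}(i), $\|\dot p\|\le C\Pi(\omega1_{[0,9/\omega]}+\omega')$. By \eqref{e:req}, $\|\sum_{j>k}K_jw\|\le C/t^*$. So $\int\|\eta\|\le C\Pi$ and $\int\|\eta\|^2\le C\Pi^2$. Also
\[
\int_0^{t^*}\|\dot w\|^2dt\le C\big(R^2\omega^2t^*+(h')^{-d}(\omega')^2t^*+\Pi^2\big)\le C(\varsigma^2R^2+\Pi^2).
\]
The first two terms of $\xi$ contribute the constant $-\epsilon\int g$ to $\bar\xi$. The next two contribute $\iota m\omega Z+\iota m'\omega'Z'$, whose supremum and variation are at most $C(1+\omega T)\le C$. The same bound holds for the contribution of \eqref{e:old}, because $M$ is monotone and $\sum_j\omega_j\le2$. Thus $\mathcal V\le C\Pi$.

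Only the first term of $\xi$ can be positive, and \eqref{e:signal} gives $\xi(t)\le h^\alpha1_{I'}(t)g$. Set $\Gamma=\max_{t\in I'}\scal g{q(t)}$. Since $q\ge0$ and $h^\alpha/\omega=R^2$, we get $\int\scal\xi q_+\le480R^2\Gamma$. Altogether,
\begin{equation}\label{e:Xi}
\Xi\le C\big(\|z_0\|^2+\Pi^2+(\varsigma^2+\Gamma)R^2\big).
\end{equation}

\emph{Step 3: a lower bound for $\Xi$.} Set $v=\frac12(g-p_0\int g)$. It has zero mean, and $w+v\in\mathsf S$ because $r\ge1/2$. For every $f$, the function $Kf-\epsilon\scal\ell fg$ is constant on $U_0\cup U_3$. Hence $\scal v{K\bar q}=\frac\epsilon2\|g\|^2\scal\ell{\bar q}$, and Proposition~\ref{p:comp}(ii) gives
\begin{equation}\label{e:regret}
\epsilon\int_I\scal\ell{\bar q}\,dt\le C\Xi .
\end{equation}
Write $\ell+\frac18=\ell'+\ell''$ with $\ell'=\ell_k+1_{\supp\psi_M'}$. Then $0\le\ell''\le1$ and
\[
\|\ell'\|\le ah^{d/2}+C(h')^{d/2}\le Ca/R .
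\]
On $I$ we have $\omega't\ge4(1-1/T)>\pi$, so $M'=2$ and $\scal{\ell''}w=0$. By \eqref{e:signal}, \eqref{e:close}, \eqref{e:evi}, and $\scal{\ell''}q\ge0$, on $I$ we have
\begin{align*}
\scal\ell{\bar q}&=\scal\ell w+\scal{\ell'}{\bar q-w}+\scal{\ell''}{\bar q}\\
&\ge\frac{am}{64}-\frac{Ca}R\big(\|z-w\|+\rho\big)+\vartheta'\Big(\int_X\ell''\Big)\frac d{dt}\int_Xz .
\end{align*}
Multiply by $\epsilon$ and integrate over $I$, noting that $\epsilon a|I|=R^2$ and $|I|\ge1$. Proposition~\ref{p:comp}(i), \eqref{e:close}, and \eqref{e:regret} yield
\[
\frac m{64}R^2\le CR\sqrt\Xi+C\sqrt\Xi+C\Xi .
\]
As $\Xi\ge1$, this implies $R^2\le C\Xi$.

\emph{Step 4: conclusion.} Together with \eqref{e:Xi}, we obtain
\[
1\le C_1\big(\varsigma^2+h^d(\|z_0\|^2+\Pi^2)+\Gamma\big)
\]
for some $C_1=C_1(d,\alpha,\kappa)\ge1$. With $c_1=1/(2C_1)$, condition \eqref{e:small} forces $\Gamma\ge c_1$. The index $n$ at which $\Gamma$ is attained satisfies $t^*/2\le t_{n+1}\le\kappa(n+1)$.
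\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}

By \eqref{e:A3}, \eqref{e:norm}, and $\Phi(t)\le3t$, we have $f_n\ge q_n/2$ for all $n$ beyond a threshold depending only on $\kappa$ and $\|z_0\|$. So, by Proposition~\ref{p:game}, every stage that satisfies \eqref{e:small} and has $t^*$ large enough yields
\begin{equation}\label{e:burst}
\gap(f_n)\ge\frac{c_1\epsilon}{16C_0}\qquad\text{for some }n\ge\frac{t^*}{2\kappa}-1 .
\end{equation}
Set $\varsigma_0=\sqrt{c_1/2}$.

(i)\&(ii): Take $\epsilon=1$ in (i) and $\epsilon=\varsigma_0$ in (ii). All requirements on a stage hold when $h_k$ is small enough. Since $\Pi_k$ is fixed before $h_k$, we can build infinitely many stages with $h_k^d\Pi_k^2\le1/k$. In (i) we have $\varsigma_k\to0$, and the game does not depend on $\kappa$. In (ii) we have $\varsigma_k=\varsigma_0$. In both cases, for any $z_0$, \eqref{e:small} holds for all large $k$. Since $t_k^*\to+\infty$, \eqref{e:burst} gives the claim.

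(iii): Use one stage with $\epsilon=\varsigma_0h^{\alpha-d/2}$. Then $\varsigma=\varsigma_0$, $a=h^{d/2}/\varsigma_0$, and $t^*$ is a constant multiple of $h^{-2(d+\alpha)}$. Choose $h$ so that $t^*=2\kappa(N+1)$. For large $N$ all requirements and \eqref{e:small} hold, and $\epsilon\ge cN^{-(2\alpha-d)/(4(d+\alpha))}$. Apply \eqref{e:burst}.

(iv): Fix a small $\varsigma\in\,]0,1]$. In place of \eqref{e:param}, set $t^*=N/(\kappa C_0)\le t_N$, define $\omega=h^{d+\alpha}$ by $\omega^2t^*=\varsigma^2$, and set $T=\omega t^*$ and $R=h^{-d/2}$. For large $N$ we have $500\le T\le h^{-3d}$, so $K_1^\circ$ can be built as before. Take $K=K_1^\circ$ and the curve \eqref{e:w} without its primed terms. Now $\xi=mh^\alpha Z\psi_D\le0$ and $\eta=-\dot p$, and Step~2 gives $\Xi\le C\varsigma^2R^2$ for large $N$.

For $t\in[9/\omega,t^*]$ we have $\scal{\psi_i}{Kw}=m\omega(\Lambda Y)_i$. Moreover $\|K\psi_i\|\le C\omega/R$. By Propositions~\ref{p:clock}(iv) and~\ref{p:comp}(i), and by \eqref{e:close},
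\[
\max K\bar q\ge\max_i\frac{\scal{\psi_i}{K\bar q}}{\iota h^d}\ge(c-C\varsigma)h^\alpha-C\rho .
\]
Choose $\varsigma\le c/(2C)$. Then \eqref{e:sym} and \eqref{e:norm} give $\gap(f_n)\ge ch^\alpha-C\rho_n$ for the corresponding indices $n$, with new constants. The mean of $\rho$ over $[9/\omega,t^*]$ is at most $C\sqrt{\Xi/t^*}\le Ch^\alpha/R=o(h^\alpha)$. Integrating in time gives $\sum_{n=1}^N\gap(f_n)\ge cNh^\alpha$, and $h^\alpha\ge cN^{-\alpha/(2(d+\alpha))}$.\qed

\begin{remark}
In (i) and (ii) the strategies put, infinitely often, a fixed positive mass on the open set $\{g>0\}$. By Proposition~\ref{p:game}(ii), no equilibrium charges this set. By Theorem~\ref{t:upper}, another subsequence converges to an equilibrium. So $(f_n)_{n\in\NN}$ has no weak$^*$ limit.
\end{remark}

\section{Applications}

The threshold is not caused by splitting $S$ into a cone and an affine subspace. It also governs the classical methods that project onto $S$. Let $q_{-1}=z_0\in S$ and iterate
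\begin{equation}\label{e:eg}
\left\lfloor\begin{array}{l}
q_n=P_S(z_n-\gamma By_n)\\
z_{n+1}=P_S(z_n-\gamma Bq_n).
\end{array}\right.
\end{equation}
The extragradient method has $y_n=z_n$ and $0<\gamma<1$. The optimistic gradient method has $y_n=q_{n-1}$ and $0<\gamma<\sqrt2-1$. In both cases $f_n=\bar q_n=q_n$. The monotonicity of a residual, used below, is due to \cite{Cai22}; see also \cite{Gorb}. We include a short proof for our setting.

\begin{proposition}\label{p:eg}
Both methods generate $\kappa$-admissible sequences for $F$, with $\kappa$ depending only on $\gamma$.
\end{proposition}

\begin{proof}
Identity \eqref{e:A2} holds with $\tau_n=\gamma$ and $\vartheta=0$. Set $\gamma'=0$ for the first method and $\gamma'=\gamma$ for the second, so that $1-2\gamma'-\gamma^2>0$. Put
\[
a_n=z_n-q_n,\qquad b_n=q_n-z_{n+1},\qquad\beta_n=\gamma'\|b_{n-1}\|^2 .
\]
Then $\beta_0=0$, $\beta_{n+1}\le\rho_n^2$, and $2\gamma|\scal{B(y_n-z_n)}{b_n}|\le\beta_n+\beta_{n+1}$. The projections give
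\[
\nu_n'=a_n-\gamma By_n\in N_Sq_n,\qquad\nu_{n+1}=a_n+b_n-\gamma Bq_n\in N_Sz_{n+1}.
\]
For $w\in S$, adding $\scal{\nu_{n+1}}{z_{n+1}-w}\ge0$ and $\scal{\nu_n'}{b_n}\ge0$ yields
\begin{multline*}
\|z_n-w\|^2+\beta_n-\|z_{n+1}-w\|^2-\beta_{n+1}-2\gamma\scal{Bw}{q_n}\\
\ge\|a_n\|^2-2\gamma\|a_n\|\|b_n\|+(1-2\gamma')\|b_n\|^2 .
\end{multline*}
The quadratic form on the right is positive definite, which proves \eqref{e:A1}.

For $n\ge1$ set $r_n=\gamma Bz_n+\nu_n=a_{n-1}+b_{n-1}-\gamma Bb_{n-1}$ and $\Psi_n=\|r_n\|^2+\beta_n$. Add $\scal{\nu_n}{a_n}\ge0$, $\scal{\nu_n'}{b_n}\ge0$, and $-\scal{\nu_{n+1}}{a_n+b_n}\ge0$. Since $B$ is skew, we get
\[
2\scal{r_{n+1}}{a_n+b_n}\le2\scal{r_n}{a_n}+2\scal{a_n}{b_n}+\beta_n+\beta_{n+1}.
\]
The left-hand side equals $\|r_{n+1}\|^2+\|a_n+b_n\|^2-\gamma^2\|Bb_n\|^2$. Hence
\[
\Psi_{n+1}+\|r_n-a_n\|^2+(1-2\gamma'-\gamma^2)\|b_n\|^2\le\Psi_n .
\]
It follows that
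\begin{equation}\label{e:quasi}
\rho_n^2\le C\Psi_n\le C\Psi_{k+1}\le C'\rho_k^2\qquad(0\le k<n).
\end{equation}

Now fix $n\ge1$, set $t=\sqrt n$ and $\mathcal A=\gamma B+N_S$, and take $u$ from Proposition~\ref{p:approx}(iii). By Minty's theorem there are $w_k\in S$ such that
\[
v_{-1}:=-w_0/t\in\mathcal Aw_0,\qquad v_k:=w_k-w_{k+1}\in\mathcal Aw_{k+1}.
\]
From $\scal{v_{-1}}{w_0-u}\ge\gamma\scal{Bu}{w_0}\ge-\gamma\gap(u)$ we get $\|w_0\|^2\le C\Phi(t)$. Monotonicity of $\mathcal A$ gives $\|v_k\|\le\|v_{k-1}\|\le\|w_0\|/t$. Apply \eqref{e:A1} with $w=w_{k+1}$, and use $\gamma\scal{Bw_{k+1}}{q_k}\ge\scal{v_k}{q_k-w_{k+1}}$. This gives
\[
\|z_{k+1}-w_{k+1}\|^2+\beta_{k+1}+c\rho_k^2\le\|z_k-w_k\|^2+\beta_k+2\|v_k\|\rho_k .
\]
By Young's inequality and summation, $\sum_{k<n}\rho_k^2\le C(\|z_0\|^2+\Phi(t))$. With \eqref{e:quasi} this proves \eqref{e:A3}.
\end{proof}

\begin{corollary}\label{c:main}
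Let $0<\alpha\le\bar\alpha$. Fix one of the three methods in \eqref{e:fpif} and \eqref{e:eg}, its parameters, and its starting point. Then $\gap(f_n)\to0$ for every $F$ with $\|F\|_\alpha\le1$ if and only if $d<2\alpha$. Moreover, as $N\to+\infty$,
\begin{align*}
\sup_{\|F\|_\alpha\le1}\ \sup_{n\ge N}\gap(f_n)&\asymp\min\Big\{1,\ N^{-\frac{2\alpha-d}{4(d+\alpha)}}\Big\},\\
\sup_{\|F\|_\alpha\le1}\ \frac1N\sum_{n=1}^N\gap(f_n)&\asymp N^{-\frac\alpha{2(d+\alpha)}} .
\end{align*}
\end{corollary}

\begin{proof}
By Propositions~\ref{p:fpif} and~\ref{p:eg}, $\kappa$ does not depend on $F$. Apply Theorems~\ref{t:upper} and~\ref{t:lower}, and note that $\gap\le2$.
\end{proof}

\begin{remark}
For the classical games on the unit square, where $X=[0,1]$, convergence is guaranteed exactly for H\"older exponents above $1/2$, and the order for Lipschitz payoffs is $n^{-1/8}$. With $X=[0,1]^2$, convergence can fail for a Lipschitz payoff. On the torus, a Lipschitz gradient guarantees convergence exactly when $d\le3$.
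\end{remark}

\section{Conclusions}

The forward--partial inverse--forward, extragradient, and optimistic gradient methods need no equilibrium in $L^2$. In every continuous game on $X$, their strategies approach the set of equilibria outside a set of iterations of density zero. For $\alpha\le\bar\alpha$, the exceptional iterations can be excluded on the whole $\alpha$-H\"older class precisely when $d<2\alpha$, and Corollary~\ref{c:main} gives the exact rates. Convergence here is to the set of equilibria, and it is weak$^*$ convergence of the whole sequence when the equilibrium is unique. By Theorem~\ref{t:lower}(i), no finite order of smoothness suffices in all dimensions. We leave open the case $\alpha>d/2\ge\bar\alpha$, which includes infinitely differentiable payoffs in high dimension.

\end{document}
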